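# The Largest Parametrised Information Order with Monotone Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Van de Wetering introduced a family $\sqsubseteq_A$ of information orders on probability distributions, and asked how many comparisons an information order can make if Shannon entropy has to decrease along it. Chapter 1 collects the definitions. In Chapter 2 we show that inside the family the limit is the order $\sqsubseteq_1$ with all parameters equal to one. If a single Rényi entropy of order $\alpha\in[1,\infty]$ is monotone for $\sqsubseteq_A$, then $\sqsubseteq_A$ is contained in $\sqsubseteq_1$, which is contained in majorization. In Chapter 3 we determine when one order of the family is contained in another. For rational parameters this is decidable in polynomial time, although polynomials whose signs decide the monotonicity of Shannon entropy on $n\ge3$ points must have degrees summing to at least $2^{n-2}-1$. We also show that the range $\alpha\ge1$ is sharp. In Chapter 4 we prove that among all information orders on $n\geq3$ points there is no least restrictive one with Shannon entropy as a measurement, while for the largest probability there is one.

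## Introduction

There are two common ways to say that one probability distribution is more informative than another. We can attach a number to each, such as its entropy, or we can relate them by a partial order. An order is more useful when it compares more pairs, but it should not call a distribution more informative when its entropy is higher. How far can an order be enlarged before this happens?

Coecke and Martin [4] showed that Shannon entropy decreases along their Bayesian order. Van de Wetering [1] placed that order in a family $\sqsubseteq_A$ with $(n-1)(n-2)/2$ real parameters. He extended the entropy result to nonpositive parameters, and to an order $\sqsubseteq_E$ in which one of the Bayesian inequalities is relaxed [1, §2.5.7]. He left open whether $\sqsubseteq_E$ can be improved, and in particular whether entropy decreases along $\sqsubseteq_1$. The first of his concluding questions asks for the least restrictive information order measured by Shannon entropy, and likewise for the largest probability.

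Two related statements appear in his other papers. In [2, §4] it is asserted without proof that restricted orders measured by the largest probability are also measured by Shannon entropy. In [3, §4] an example shows that entropy can increase along the maximum eigenvalue order, which is not in the family.

We answer the question both inside the family and in general. Inside the family the answer is $\sqsubseteq_1$ for both measurements (Theorem 2.2.1). This proves the assertion of [2] for the orders $\sqsubseteq_A$, together with its converse. We then find exactly which parameters give an order contained in $\sqsubseteq_1$ (Theorems 3.1.2 and 3.2.1). The sufficient conditions of [1] are sign conditions on the parameters, and Theorem 3.3.2 shows that an exact description by polynomial sign conditions must be exponentially large. Among all information orders, the question has no solution for Shannon entropy when $n\ge3$ (Theorem 4.1.2), and a simple one for the largest probability (Theorem 4.2.1).

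## Chapter 1. Orders and Measurements

### 1.1 Definitions

Throughout, $n\ge2$. We write $\Delta^n$ for the distributions on $n$ points and $\Lambda^n$ for those with $x_1\ge\dots\ge x_n$. Padding with zeroes gives $\Delta^k\subseteq\Delta^n$ for $k\le n$. The uniform distribution on the first $k$ points is $\bot_k$, and the pure distributions are $\top_i$. The next two definitions are those of [1].

**Definition 1.1.1:** A partial order $\sqsubseteq$ on $\Delta^n$ is an *information order* if:

- it is invariant under permutations of the coordinates;
- it allows *mixing*, meaning that $x\sqsubseteq y$ implies $x\sqsubseteq(1-s)x+sy\sqsubseteq y$ for $0\le s\le1$;
- $\bot_n$ is least, the $\top_i$ are maximal, and every element is below some $\top_i$;
- its restriction to each $\Delta^k$ has the same properties.

It is *restricted* if $x\sqsubseteq y$ and $y_i=y_j\ne0$ imply $x_i=x_j\ne0$.

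**Definition 1.1.2:** A function $\mu:\Delta^n\to[0,\infty)$ is *monotone* if $x\sqsubseteq y$ implies $\mu(x)\ge\mu(y)$. It is *strict monotone* if, in addition, equality forces $x=y$. It is a *measurement* if it is strict monotone and $\mu(\vee D)=\inf\mu(D)$ for every directed set $D$ that has a join.

We identify an order with its graph. The *least restrictive* order in a class is then the one that contains all the others. For a closed order on a compact Hausdorff space, every directed set converges to its join [5, §VI-1]. So for closed orders, every continuous strict monotone function is a measurement.

Let $x^+=\max_i x_i$ and $\mu^+(x)=1-x^+$. The Rényi entropies are
$$H_\alpha(x)=\frac1{1-\alpha}\log\sum_i x_i^\alpha,$$
with the limiting cases $H_1=\mu_S$, the Shannon entropy, and $H_\infty(x)=-\log x^+$.

For $x\in\Lambda^n$ we use the *gaps* and the *tails*
$$d_k(x)=x_k-x_{k+1}\quad(x_{n+1}=0),\qquad t_k(x)=\sum_{j>k}x_j .$$
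Majorization is the order on $\Lambda^n$ in which $x\sqsubseteq_My$ iff $t_k(y)\le t_k(x)$ for all $k$. Every $H_\alpha$ with $0<\alpha\le\infty$ is monotone for it, and strictly so when $\alpha<\infty$ [6, Chapter 3].

### 1.2 The parametrised orders

**Definition 1.2.1** ([1, §2.5.2])**:** A *parameter set* is an array $A=(A^i_j)$, $1\le i\le j-2\le n-2$, whose *coefficients*
$$c_{ij}=1+\sum_{l=i+2}^jA^i_l\qquad(1\le i<j\le n)$$
are all positive. Put
$$g_i(x)=x_{i+1}+\sum_{j\ge i+2}A^i_jx_j=\sum_{j>i}c_{ij}d_j(x).$$
For $x,y\in\Lambda^n$ define
$$x\sqsubseteq_Ay\iff d_i(x)g_i(y)\le d_i(y)g_i(x)\quad\text{for all }i<n.\tag{1}$$

An order on $\Lambda^n$ is extended to $\Delta^n$ by comparing two distributions when a single permutation sorts both and the sorted versions are comparable. In this way each $\sqsubseteq_A$ becomes a closed restricted information order [1, §§2.4–2.5]. Inclusions between such orders, and monotonicity of symmetric functions, can be checked on $\Lambda^n$.

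The Bayesian order has all parameters $0$. The order $\sqsubseteq_E$ has $A^1_j=1$ and all other parameters $0$. The order $\sqsubseteq_1$ has all parameters $1$, so that $c_{ij}=j-i$ and $g_i=t_i$.

The inequalities (1) are homogeneous in $x$ and in $y$, so we may also apply them to unnormalised vectors.

**Lemma 1.2.2:** Let $A$ be a parameter set.

1. If $x\sqsubseteq_Ay$, the support of $y$ is contained in that of $x$.
2. The ratios $r_i=d_i/g_i$ identify the full-support elements of $(\Lambda^n,\sqsubseteq_A)$ with $[0,\infty)^{n-1}$ in the product order.
3. Every pair $x\sqsubseteq_Ay$ in $\Lambda^n$ is a limit of such pairs with full support.

*Proof.* Let $x$ and $y$ have supports of sizes $p$ and $q$. If $p<n$, then $d_p(x)>0=g_p(x)$, so (1) gives $g_p(y)=0$. Hence $q\le p$.

For the second point, put $d_n=1$, solve $d_i=r_i\sum_{j>i}c_{ij}d_j$ for $i=n-1,\dots,1$, and normalise. This inverts the map $x\mapsto(r_i)$. On full support, (1) says $r_i(x)\le r_i(y)$.

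For the third point, keep $r_i(x)$ for $i<p$ and $r_i(y)$ for $i<q$, and set all remaining ratios equal to $R$. Since $q\le p$, the resulting points are comparable for large $R$. If $p<n$, scale the first so that its $p$th gap is $d_p(x)$. Then $g_p=d_p(x)/R\to0$, so its later gaps tend to zero. By the recursion, its earlier gaps tend to those of $x$. The same argument applies to $y$. ∎

## Chapter 2. Entropy

We first show that $\sqsubseteq_1$ respects entropy, and then that no order of the family can go beyond it.

### 2.1 The order $\sqsubseteq_1$

**Theorem 2.1.1:** On $\Lambda^n$ the order $\sqsubseteq_1$ is contained in majorization. Both $\mu_S$ and $\mu^+$ are measurements for it.

*Proof.* By Lemma 1.2.2 it suffices to prove the inclusion on full support. Put $u_k=x_k/t_k$ for $k<n$. From $x_k=d_k+x_{k+1}$ and $t_k=x_{k+1}+t_{k+1}$ we get
$$u_{n-1}=r_{n-1}+1,\qquad u_k=r_k+\frac{u_{k+1}}{1+u_{k+1}}\quad(k<n-1).$$
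Each $u_k$ is therefore nondecreasing in all the ratios. So $t_k=\prod_{i\le k}(1+u_i)^{-1}$ is nonincreasing in them, which proves the inclusion. It follows that $\mu_S$ is strict monotone and $\mu^+$ is monotone.

Strictness of $\mu^+$ was noted in [1]. Suppose that $x\sqsubseteq_1y$ and that their first $k$ coordinates agree, where $1\le k<n$. If their common tail $t_k$ is zero, then $x=y$. Otherwise (1) gives $x_{k+1}\ge y_{k+1}$, and majorization gives the reverse inequality. By induction, $x_1=y_1$ forces $x=y$.

Both functions are continuous and the order is closed, so they are measurements. ∎

The step from the $u_k$ to the $t_k$ is the classical implication from the hazard rate order to the usual stochastic order [7, §1.B].

### 2.2 One entropy forces the others

**Theorem 2.2.1:** Let $\sqsubseteq$ be one of the orders $\sqsubseteq_A$, or the intersection of a nonempty set of them. Fix $\alpha\in[1,\infty]$. The following are equivalent.

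- (a) $H_\alpha$ is monotone for $\sqsubseteq$.
- (b) $\sqsubseteq$ is contained in $\sqsubseteq_1$.
- (c) On $\Lambda^n$, $\sqsubseteq$ is contained in majorization.
- (d) $\mu_S$ is a measurement for $\sqsubseteq$.
- (e) $\mu^+$ is a measurement for $\sqsubseteq$.

*Proof.* The order is closed, so by Theorem 2.1.1, (b) implies (c), (d) and (e). Also (c) implies (a), while (d) and (e) imply the cases $\alpha=1$ and $\alpha=\infty$ of (a). It remains to show that (a) implies (b) for every $\alpha\in[1,\infty]$.

Suppose that $x\sqsubseteq y$ in $\Lambda^n$, but that $d_k(x)t_k(y)>d_k(y)t_k(x)$ for some $k$. Then $d_k(x)$ and $t_k(y)$ are positive. By (1), so are $d_k(y)$ and $t_k(x)$. Thus
$$0<\xi:=\frac{t_k(x)}{d_k(x)}<\eta:=\frac{t_k(y)}{d_k(y)}.$$

We move this pair close to $\bot_k$, where entropy only sees the size of the tail. Let $x^\varepsilon$ be the normalisation of the vector whose $j$th gap is
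$$0\quad(j<k),\qquad 1\quad(j=k),\qquad \varepsilon\,d_j(x)/d_k(x)\quad(j>k),$$
and define $y^\varepsilon$ in the same way. For each parameter set involved, the inequalities (1) for the new pair read $0\le0$ when $i<k$. When $i\ge k$ they are positive multiples of those for $x$ and $y$. So $x^\varepsilon\sqsubseteq y^\varepsilon$.

Both distributions are constant on their first $k$ coordinates, and
$$t_k(x^\varepsilon)=\varepsilon\xi/k+O(\varepsilon^2),\qquad t_k(y^\varepsilon)=\varepsilon\eta/k+O(\varepsilon^2).$$
A distribution whose first $k$ coordinates equal $(1-t)/k$ satisfies, as $t\to0$,
$$H_\alpha-\log k=\begin{cases}t\log(1/t)+O(t)&\alpha=1,\\ \frac{\alpha}{\alpha-1}\,t+o(t)&1<\alpha<\infty,\\ t+o(t)&\alpha=\infty,\end{cases}$$
uniformly in its other coordinates. Hence $H_\alpha(y^\varepsilon)>H_\alpha(x^\varepsilon)$ for small $\varepsilon$, and (a) fails. ∎

## Chapter 3. Comparing Parameters

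To apply Theorem 2.2.1 we need to recognise inclusions from the parameters. We will do this for any two orders of the family. Let $A$ and $B$ have coefficients $c_{ij}$ and $b_{ij}$. The symbols $g_i$ and $r_i$ refer to $A$, and $g^B_i$ refers to $B$.

### 3.1 Chains

**Definition 3.1.1:** A *chain* is a sequence of integers $1\le i_0<\dots<i_s\le n$ with $s\ge1$. Its *weights* $m_{i_0},\dots,m_{i_{s-1}}$ are the solution of the triangular system
$$\sum_{u<v}m_{i_u}c_{i_ui_v}=b_{i_0i_v}\qquad(v=1,\dots,s).\tag{2}$$

**Theorem 3.1.2:** The order $\sqsubseteq_A$ is contained in $\sqsubseteq_B$ iff every chain has nonnegative weights. In particular, $\mu_S$ is a measurement for $\sqsubseteq_A$ iff this holds with $b_{ij}=j-i$.

*Proof.* By Lemma 1.2.2, inclusion holds iff each function $d_k/g_k^B=r_k\cdot g_k/g_k^B$ is nondecreasing in the ratios $r_i$. The factor $g_k/g^B_k$ is positive and depends only on the $r_i$ with $i>k$. So inclusion holds iff each of these factors is nondecreasing.

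We now write vectors in gap coordinates, with basis $(e_l)$. Let $Q_k$ consist of the pairs $(x,y)$ of nonnegative vectors in the coordinates $l>k$ that have last coordinate $1$ and satisfy (1) for $i>k$. Call an antisymmetric bilinear form $\omega$ *$k$-positive* if $\omega(y,x)\ge0$ on $Q_k$. For linear forms put
$$(f\wedge h)(y,x)=f(y)h(x)-f(x)h(y).$$
We have shown that inclusion holds iff $g_k\wedge g^B_k$ is $k$-positive for all $k<n$.

Every antisymmetric form is $(n-1)$-positive. Suppose that $i=k+1<n$. The pairs in $Q_k$ are exactly
$$x=x'+r\,g_i(x')e_i,\qquad y=y'+r'g_i(y')e_i,\qquad (x',y')\in Q_i,\quad 0\le r\le r'.$$
With $f=\omega(e_i,\cdot)$ we have
$$\omega(y,x)=\omega(y',x')+(r'-r)\,g_i(y')f(x')+r\,(g_i\wedge f)(y',x').$$
Here $r$ and $r'-r$ range independently over $[0,\infty)$, and $g_i(y')>0$. So $\omega$ is $k$-positive iff three conditions hold: $\omega$ is $i$-positive, $f(e_l)\ge0$ for all $l>i$, and $g_i\wedge f$ is $i$-positive.

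Call a linear form $f$ *$i$-good* if it has the last two properties. Iterating the first condition shows that $\omega$ is $k$-positive iff $\omega(e_i,\cdot)$ is $i$-good for every $i$ with $k<i<n$.

For $\omega=g_k\wedge h$ we have $\omega(e_i,\cdot)=c_{ki}h-h(e_i)g_k$. Hence $h$ is $k$-good iff

- $h(e_i)/c_{ki}\ge0$ for $k<i\le n$, and
- $h-\dfrac{h(e_i)}{c_{ki}}\,g_k$ is $i$-good for $k<i<n$.

Start this recursion at $h=g_k^B$ and follow it through indices $k=i_0<i_1<\cdots$. This is forward substitution in (2), and the quotients tested are the weights. So $g^B_k$ is $k$-good iff all chains starting at $k$ have nonnegative weights. Since the $b_{kl}$ are positive, $g^B_k$ is $k$-good iff $g_k\wedge g^B_k$ is $k$-positive. This proves the criterion, and the last claim follows from Theorem 2.2.1. ∎

**Example 3.1.3:** In the test for ${\sqsubseteq_E}\subseteq{\sqsubseteq_1}$, a chain starting at $1$ has weights $(1,0,\dots,0)$. Any other chain has weights $i_{u+1}-i_u$. In the test for the reverse inclusion, the chain $2<3<4$ has weights $(1,-1)$. So for $n\ge4$ the order $\sqsubseteq_1$ is strictly larger than $\sqsubseteq_E$.

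### 3.2 Linear programs

There are exponentially many chains, but one linear program per parameter checks them all. Similar facts are known for the $n$-step vectors of linear complementarity theory [8, 9]. The convex hull step below is in the spirit of Rohn's theorem on interval linear systems [10].

For a vector $m=(m_i)$, extended by zeroes, put $G_l(m)=\sum_{i<l}m_ic_{il}$. For $k<j$ define
$$P_{kj}=\{(m_k,\dots,m_{j-1})\ge0\ ;\ G_l(m)\ge b_{kl}\text{ for }k<l<j,\ \ G_j(m)=b_{kj}\}.$$

**Theorem 3.2.1:** The order $\sqsubseteq_A$ is contained in $\sqsubseteq_B$ iff
$$G_{j+1}(m)\le b_{k,j+1}\qquad\text{for all }1\le k<j<n\text{ and }m\in P_{kj}.\tag{3}$$
For rational parameters, inclusion can therefore be decided in polynomial time, and so can the question whether $\mu_S$ is a measurement for $\sqsubseteq_A$.

*Proof.* Assume (3) and fix $k$. We show by induction on its length that a chain from $k$ to $j$ has its weight vector in $P_{kj}$. Theorem 3.1.2 then gives the inclusion.

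Let $m\in P_{ki}$ be the weight vector of a chain ending at $i<n$. To start the induction we also allow $i=k$ and $m=0$. Appending an index $l>i$ gives the weight vector $m+\rho_le_i$, where
$$\rho_l=\frac{b_{kl}-G_l(m)}{c_{il}}.$$
We have $\rho_{i+1}\ge0$, by (3) if $i>k$ and directly if $i=k$. If $0\le\rho_{i+1}\le\dots\le\rho_l$, then $m+\rho_le_i\in P_{kl}$. For $l<n$, condition (3) at this point says that $\rho_l\le\rho_{l+1}$. So every extension lies in its polytope, as required.

Conversely, assume that all chains have nonnegative weights, and let $m\in P_{kj}$ with $j<n$. For $k<l<j$ both $m_l$ and $G_l(m)-b_{kl}$ are nonnegative. We can therefore choose $\theta_l\in[0,1]$ such that $m$ solves the square system
$$\theta_l\,(G_l(m)-b_{kl})-(1-\theta_l)\,m_l=0\quad(k<l<j),\qquad G_j(m)=b_{kj}.\tag{4}$$

First consider (4) with every $\theta_l\in\{0,1\}$. It then defines the weight vector of the chain consisting of $k$, $j$ and the indices with $\theta_l=1$. Its matrix is block lower triangular, with one block for each pair $i<i'$ of consecutive chain elements. That block has size $p=i'-i$. Its first column is zero except for $c_{ii'}$ in the last row, and the complementary submatrix is $-I_{p-1}$. So its determinant is $(-1)^{p+1}(-1)^{p-1}c_{ii'}>0$.

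For general $\theta$, each parameter $\theta_l$ occurs affinely in just one row of the augmented matrix. The determinant and the numerators in Cramer's rule are thus averages of their values at the vertices of the cube, all with the same coefficients. The determinants at the vertices are positive, so $m$ is a convex combination of weight vectors of chains from $k$ to $j$. Each of these satisfies $G_{j+1}\le b_{k,j+1}$, because appending $j+1$ to its chain produces a nonnegative weight. This proves (3).

Finally, (3) consists of $(n-1)(n-2)/2$ linear programs, and rational linear programs can be solved in polynomial time [11]. ∎

### 3.3 A lower bound

When only the last column of parameters is used, the criterion has a closed form.

**Lemma 3.3.1:** Let $n\ge3$, let $A^i_n=w_i>-1$ for $i\le n-2$, and let all other parameters be zero. Then $\mu_S$ is a measurement for $\sqsubseteq_A$ iff
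$$M(w):=\sum_{i=1}^{n-2}\max(0,w_1,\dots,w_i)\le1.$$

*Proof.* Take $b_{ij}=j-i$. Since $c_{ij}=1$ for $j<n$, we have $m_{i_u}=i_{u+1}-i_u>0$ whenever $i_{u+1}<n$. Only the last weight of a chain with $i_s=n$ can be negative. By (2), it is nonnegative iff
$$\sum_{u\le s-2}(i_{u+1}-i_u)\,w_{i_u}\le n-i_{s-1}.$$
The left side is at most $M(w)$ and the right side is at least $1$. Both bounds are attained by the chain consisting of the indices with $w_i>\max(0,w_1,\dots,w_{i-1})$, followed by $n-1$ and $n$. ∎

In particular, parameters lying between those of the Bayesian order and those of $\sqsubseteq_1$ need not give monotone entropy.

**Theorem 3.3.2:** Let $n\ge3$. Suppose that $F_1,\dots,F_N$ are real polynomials in the parameters whose signs determine, for every parameter set $A$, whether $\mu_S$ is a measurement for $\sqsubseteq_A$. Then
$$\deg F_1+\dots+\deg F_N\ge2^{n-2}-1.$$

*Proof.* Restrict the polynomials to the parameter sets of Lemma 3.3.1. Let $F(w)$ be the product of the restrictions that are not identically zero. All signs are constant near a point where $F\ne0$. So $F$ vanishes on the boundary of $\{M\le1\}$ inside $(-1,\infty)^{n-2}$.

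Take a nonempty set $S=\{i_0<\dots<i_p\}\subseteq\{1,\dots,n-2\}$ and put $i_{p+1}=n-1$. Consider the open region where $0<w_{i_0}<\dots<w_{i_p}$ and $-1<w_i<0$ for $i\notin S$. On this region $M$ equals the linear form
$$\ell_S(w)=\sum_{u\le p}(i_{u+1}-i_u)\,w_{i_u}.$$
The hyperplane $\ell_S=1$ meets the region, so $F$ vanishes on an open part of that hyperplane. Hence $\ell_S-1$ divides $F$. The $2^{n-2}-1$ choices of $S$ give pairwise nonproportional linear factors. ∎

### 3.4 Entropies of order below one

Shannon entropy lies exactly at the end of the range in which Theorem 2.2.1 holds.

**Theorem 3.4.1:** For each $0<\alpha<1$ there is an order $\sqsubseteq_A$ on $\Delta^4$ for which $H_\alpha$ is monotone and $\mu_S$ is not.

*Proof.* Put $\varepsilon=\frac13\,2^{-1/(1-\alpha)}<\frac16$. Take $A^1_3=0$, $A^1_4=a=\frac13$ and $A^2_4=b=\frac23+\varepsilon$. Since $a+b>1$, Lemma 3.3.1 and Theorem 2.2.1 show that $\mu_S$ is not monotone.

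By Lemma 1.2.2 it suffices to show that $H_\alpha$ is nonincreasing in each ratio on full support. Write $u=1+r_1$, $q=r_2$ and $s=1/(1+r_3)$. Up to normalisation,
$$x_4=s,\qquad x_3=1,\qquad x_2=1+q(1+bs),\qquad x_1=ux_2+(u-1)as.$$

Increasing $u$ adds mass to $x_1$ only. Increasing $q$ adds a multiple of $(u,1,0,0)$, and $x_1\le u(x_2+x_3+x_4)$. In neither case does a normalised tail increase, so $H_\alpha$ does not increase.

It remains to show that $H_\alpha$ is nondecreasing in $s$. Let $Z=\sum_ix_i$ and $\tau_k=Z^2\,\partial_s(t_k/Z)$. As $x$ is affine in $s$, the $\tau_k$ do not depend on $s$. Evaluating at $s=0$ gives $\tau_3>0$ and
$$\begin{aligned}\tau_1&=u(1+q-qb)-(u-1)a(2+q)\ \ge\ u(\tfrac13-\varepsilon q),\\ \tau_2&=(1+u)(1+q-qb)-(u-1)a\ \ge\ uq(\tfrac13-\varepsilon).\end{aligned}$$
The derivative of $H_\alpha(x/Z)$ has the sign of $\sum_k\lambda_k\tau_k$, where $\lambda_k=x_{k+1}^{\alpha-1}-x_k^{\alpha-1}\ge0$. If $\tau_1\ge0$ we are done.

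Otherwise $x_2>q>1/(3\varepsilon)$, so $x_2^{\alpha-1}<\frac12$ and $\lambda_1<\frac12<\lambda_2$. Then
$$\lambda_1\tau_1+\lambda_2\tau_2\ge\lambda_1(\tau_1+\tau_2)\ge\lambda_1uq(\tfrac13-2\varepsilon)\ge0.\qquad∎$$

## Chapter 4. Outside the Family

We now allow all information orders. The two measurements, which behaved identically in Theorem 2.2.1, then give different answers.

### 4.1 Shannon entropy

We will construct orders with the following version of the extension procedure of [1, §2.4].

**Lemma 4.1.1:** Let $\sqsubseteq$ be a closed partial order on $\Lambda^n$ that allows mixing and is contained in some $\sqsubseteq_A$. Suppose that $\bot_k\sqsubseteq y\sqsubseteq\top_1$ for all $k$ and all $y\in\Lambda^k$. Then its extension to $\Delta^n$ is a closed restricted information order.

*Proof.* Only transitivity needs an argument. Let $x\sqsubseteq y\sqsubseteq z$ in $\Delta^n$. List the support of $y$ so that $y$ and $z$ are sorted, and then list the remaining indices so that $x$ is sorted on them. Ties between positive coordinates of $y$ are also ties in $x$, and $z$ vanishes outside the support of $y$. So this permutation sorts all three distributions, and transitivity on $\Lambda^n$ applies. ∎

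**Theorem 4.1.2:** For each $n\ge3$ there are two closed restricted information orders on $\Delta^n$, each with $\mu_S$ as a measurement, such that $\mu_S$ is not monotone for any information order containing both. Hence there is no least restrictive information order with $\mu_S$ as a measurement, even among the closed or the restricted ones.

*Proof.* Let $A^1_3=100$ and let the other parameters be zero. The first order is
$${\sqsubseteq'}={\sqsubseteq_A}\cap{\sqsubseteq_M}.$$
Lemma 4.1.1 applies to it, and $\mu_S$ is a measurement for it.

For the second order put
$$\psi(x)=\max\Big(0,\ \frac{d_1(x)-d_2(x)}{t_1(x)}\Big),\qquad\psi(\top_1)=\infty,$$
and write $\delta_k=t_k(x)-t_k(y)$. Define $x\sqsubseteq''y$ on $\Lambda^n$ by the conditions
$$x\sqsubseteq_Ay,\qquad\delta_k\ge0\ \ (k\ge2),\qquad\delta_1+\delta_2\ge0,\qquad\psi(x)\le\psi(y).$$
The function $\psi$ is continuous into $[0,\infty]$. As a truncated ratio of affine functions, it is nonincreasing or nondecreasing along each segment. It vanishes at $\bot_k$ for $k\ge2$. So Lemma 4.1.1 applies again.

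To see that $\mu_S$ is strict monotone, let $x\sqsubseteq''y$ with $x\ne y$. We may assume that $y\ne\top_1$.

*Suppose that $d_1(x)>d_2(x)$.* The inequalities (1) with $i\ge2$ give $y_j/y_2\le x_j/x_2$ for $j\ge2$. So neither $x_2/t_1$ nor $d_2/t_1=(1-x_3/x_2)\,x_2/t_1$ decreases from $x$ to $y$. Since $\psi(y)\ge\psi(x)>0$, the identity
$$\frac{x_1}{t_1}=\psi+\frac{d_2}{t_1}+\frac{x_2}{t_1}$$
holds at both points. It follows that $\delta_1\ge0$. Thus $x\sqsubseteq_My$, and $\mu_S(y)<\mu_S(x)$.

*Suppose that $d_1(x)\le d_2(x)$.* Let $p\ge2$ be the size of the support of $x$, and put $\lambda_k=\log(x_k/x_{k+1})\ge0$ for $k<p$. Gibbs' inequality and summation by parts give
$$\mu_S(x)-\mu_S(y)>\sum_{i\le p}(y_i-x_i)\log x_i=\sum_{k<p}\lambda_k\delta_k.$$
If $p=2$, then $\delta_2=0$, so $\delta_1\ge0$ and the sum is nonnegative. If $p\ge3$, then $\lambda_1\le d_1(x)/x_2\le d_2(x)/x_2\le\lambda_2$, so the sum is at least $\lambda_1(\delta_1+\delta_2)\ge0$.

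So $\mu_S$ is a measurement for $\sqsubseteq''$ as well. Now take, padded with zeroes,
$$z=\tfrac1{200}(110,45,45),\qquad x=\tfrac1{200}(110,88,2),\qquad y=\tfrac1{200}(108,92,0).$$
The relevant quantities are as follows.

| | $d_1/g_1$ | $d_2/g_2$ | $200\,t_1$ | $200\,t_2$ |
|---|---|---|---|---|
| $z$ | $65/4545$ | $0$ | $90$ | $45$ |
| $x$ | $22/288$ | $43$ | $90$ | $2$ |
| $y$ | $16/92$ | $\infty$ | $92$ | $0$ |

Also $\psi(x)=\psi(y)=0$, so $z\sqsubseteq'x\sqsubseteq''y$. An information order containing both orders has $z\sqsubseteq y$, and by mixing $z\sqsubseteq(1-s)z+sy$ for $0\le s\le1$. But
$$\frac{d}{ds}\,\mu_S\big((1-s)z+sy\big)\Big|_{s=0}=\frac1{100}\log\frac{110}{45}>0,$$
so $\mu_S$ is not monotone for that order. ∎

### 4.2 The largest probability

**Theorem 4.2.1:** Let $I(x)=\{i\ ;\ x_i=x^+\}$. The least restrictive information order on $\Delta^n$ with $\mu^+$ as a measurement is
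$$x\sqsubseteq_{\rm top}y\iff x=y,\ \text{ or }\ I(y)\subseteq I(x)\text{ and }x^+<y^+.$$

*Proof.* If $I(y)\subseteq I(x)$, a proper mixture $z=(1-s)x+sy$ has $I(z)=I(y)$ and $z^+=(1-s)x^++sy^+$. This gives mixing. The other axioms and the strict monotonicity of $\mu^+$ are immediate.

Let $D$ be directed with join $y$. If $y^+>\sup_{x\in D}x^+$, then mixing a little of $\bot_n$ into $y$ gives a strictly smaller upper bound of $D$, which is impossible. So $\mu^+$ is a measurement.

Now let $\sqsubseteq$ be any information order for which $\mu^+$ is strict monotone. If $x\sqsubseteq\top_i$, then $i\in I(x)$, since otherwise a small step from $x$ towards $\top_i$ would lower the largest coordinate. Every $x$ lies below some $\top_i$, and permuting $I(x)$ fixes $x$. Hence $x\sqsubseteq\top_j$ iff $j\in I(x)$. By transitivity, $x\sqsubseteq y$ implies $I(y)\subseteq I(x)$, and strictness gives $x\sqsubseteq_{\rm top}y$. ∎

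## Conclusion

We asked for the least restrictive information order with a given measurement. For $n\ge3$ the answers are as follows.

| Class of orders | $\mu_S$ | $\mu^+$ |
|---|---|---|
| The orders $\sqsubseteq_A$ and their intersections | $\sqsubseteq_1$ | $\sqsubseteq_1$ |
| All information orders | none exists | $\sqsubseteq_{\rm top}$ |

Inside the family, the entropy results of [1] thus extend from $\sqsubseteq_E$ to $\sqsubseteq_1$ and no further. Some questions remain.

- For $0<\alpha<1$, which parameter sets make $H_\alpha$ monotone?
- The order $\sqsubseteq''$ uses a truncated ratio. Suppose a restricted information order is defined by any number of inequalities $f(x)g(y)\le f(y)g(x)$, with $f$ and $g$ affine. Can it have monotone Shannon entropy without being contained in majorization?
- What are the maximal information orders with monotone Shannon entropy?
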